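# Robust SPR Synthesis with Several Numerators: A Margin-Free Bound for Hurwitz Interval Polynomials and Its Failure for Triangles

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many fixed numerators of order $n$ are needed so that every member of a stable family of $n$-th order polynomials is made strictly positive real by one of them. For every Hurwitz interval family we construct $n^{O(n)}$ numerators that suffice, whatever the widths of the intervals and however small the stability margin. For each $n\ge3$, no bound depending only on $n$ exists for Hurwitz triangles, or for Schur stable interval families with two uncertain coefficients. For explicit third-order families of these two kinds, depending on a small parameter $\varepsilon$, the required numbers are $\Theta(\log^2(1/\varepsilon))$ and $\Theta(\log(1/\varepsilon))$, respectively.

**Keywords:** Strict Positive Realness (SPR), Robust Synthesis, Interval Polynomials, Polytopic Polynomials, Covering Number, Constructive Design.

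## 1. INTRODUCTION

Many convergence proofs in adaptive control and identification require a ratio $c(s)/a(s)$ to be strictly positive real (SPR), where the designer chooses $c$ and knows only that $a$ belongs to a stable family $F$. Robust SPR synthesis asks for one polynomial $c$, of the same order as $a$, that works throughout $F$.

Wang and Yu [1] showed that such a numerator exists for stable segments and interval families of order at most four. Their paper ends with a stable triangle of cubics that has no common quadratic numerator, although it has a cubic one. They took this as a sign of an intrinsic difference between interval and polytopic families, and left that difference to be investigated.

For segments and interval families, the orders at which one numerator is guaranteed are now known. Segments have a common numerator at every order [2, 3]. Interval families always have one up to order nine if they are monic, and up to order eight in general, and there are counterexamples at all higher orders [4, 5, 6]. Existence at every order is known under extra hypotheses, for instance when every interior interval has endpoint ratio at most $10^{-5}$ [4]. Another remedy is to replace $c$ by a rational filter [7, 8], which raises the order. Thus the existence of a common numerator does not separate interval families from other polytopes.

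In this paper we keep the order fixed and ask **how many numerators are needed to serve the whole family**. For a compact stable family this number is finite, but compactness gives no control over it as the family approaches the stability boundary. We prove that for Hurwitz interval families it is bounded in terms of $n$ alone. To our knowledge the literature contains no such bound at the orders where one numerator can fail. We also prove that it is unbounded for Hurwitz triangles and for discrete-time interval families, at each order $n\ge3$. This is a difference of the kind anticipated in [1], and it holds at every order from three on.

Several ingredients come from earlier work. Our numerators are built from the classical positive real function $g'/g$, a choice suggested by the convexity of the frequency response of a stable polynomial [9]. That wide intervals force frequency scales apart was used in [4]. The area calculation in Lemma 7 is Passare's [10].

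## 2. MAIN RESULTS

Throughout, $n\ge3$, $j=\sqrt{-1}$ and $t=\omega^2$. Coefficients are indexed by ascending powers. The set of real Hurwitz polynomials of order $n$ with positive coefficients is denoted by $H^n$. We write
$$\langle c,a\rangle(\omega)=\operatorname{Re}\big[c(j\omega)\overline{a(j\omega)}\big].$$

**Definition 1.** A real polynomial $c$ of order $n$ *serves* $a\in H^n$ if $c/a$ is SPR, that is, if $\langle c,a\rangle(\omega)>0$ for all real $\omega$. For $F\subset H^n$, let $N(F)$ be the least number of polynomials such that each member of $F$ is served by at least one of them.

A polynomial that serves some $a\in H^n$ itself belongs to $H^n$ (see [1, Lemma 1]). We also use the Hermite–Biehler theorem and the associated partial fraction expansion.

**Lemma 1** [11]. Let $g\in H^n$.

(i) The continuous phase $\theta(\omega)$ of $g(j\omega)$, with $\theta(0)=0$, is odd, has positive derivative, and tends to $n\pi/2$ as $\omega\to\infty$. Define $z_p=z_p(g)$ by $\theta(\sqrt{z_p})=p\pi/2$ for $1\le p\le n-1$. The even and odd parts of $g$ are
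$$g_0\prod_{p\text{ odd}}(1+s^2/z_p),\qquad g_1s\prod_{p\text{ even}}(1+s^2/z_p).$$

(ii) If $U$ is either of these parts and $V$ is the other, then
$$\frac{U(s)}{V(s)}=\beta s+\sum_y\frac{\alpha_y}{s-jy},$$
where $jy$ runs over the zeros of $V$, $\beta\ge0$, and $\alpha_y=\alpha_{-y}>0$.

An interval family is a set
$$K=\Big\{a(s)=\sum_{k=0}^na_ks^k:\ a_k^-\le a_k\le a_k^+\Big\}.$$
Its leading coefficient may vary. In our notation the known results read as follows. Neither is used in our proofs.

**Theorem 1** [1, 2, 3]. Every segment $F\subset H^n$ has $N(F)=1$.

**Theorem 2** [5]. The equality $N(K)=1$ holds for all interval families $K\subset H^n$ if and only if $n\le8$. It holds for all monic ones if and only if $n\le9$.

The next three theorems are our results.

**Theorem 3.** Let $K\subset H^n$ be an interval family with $d\le n+1$ nondegenerate coefficient intervals, and put $M=40n^7$. Each of these intervals can be cut into at most $3M\log_2M$ subintervals, by a rule using only $n$ and its two endpoints, so that every resulting sub-box is served by a single numerator. In particular,
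$$N(K)\le(3M\log_2M)^d\le n^{O(n)}.$$

For $x,y\ge0$, put
$$\begin{aligned}a_{x,y}(s)&=(s+1)(s^2+1)+x(s+1)+y(s^2+1)\\&=s^3+(1+y)s^2+(1+x)s+(1+x+y).\end{aligned}$$
Its second Hurwitz determinant is $xy$, so it is stable whenever $x,y>0$.

**Theorem 4.** For $0<\varepsilon<1/2$, consider the triangle of monic Hurwitz polynomials
$$T^n_\varepsilon=\{(s+1)^{n-3}a_{x,y}(s):\ x\ge\varepsilon,\ y\ge\varepsilon,\ x+y\le1\}.$$
For each fixed $n\ge3$, $N(T^n_\varepsilon)\to\infty$ as $\varepsilon\to0$. For $n=3$,
$$\frac1{4\pi^2}\log^2\frac1{2\varepsilon}\ \le\ N(T^3_\varepsilon)\ \le\ \Big\lceil\log_3\frac1\varepsilon\Big\rceil^2 .$$

In discrete time, a real polynomial $c$ of order at most $n$ serves a Schur stable polynomial $a$ of order $n$ if $\operatorname{Re}[c(z)/a(z)]>0$ on $|z|=1$. The number $N$ is defined accordingly.

**Theorem 5.** For $0<\varepsilon<1/5$, the interval family
$$B^n_\varepsilon=\{z^{n-3}(z^3+\beta z^2+z+\alpha):\ \varepsilon\le\alpha\le\tfrac14,\ \tfrac12\le\beta\le1\}$$
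is Schur stable. For each fixed $n\ge3$, $N(B^n_\varepsilon)\to\infty$ as $\varepsilon\to0$. For $n=3$, $N(B^3_\varepsilon)=\Theta(\log(1/\varepsilon))$.

## 3. PROOFS OF MAIN RESULTS

Lemmas 2–6 concern interval families, and Lemmas 7–9 concern the polynomials $a_{x,y}$.

For $g\in H^n$ and real $\kappa$, put
$$D_\kappa(s)=g'(s)-\kappa g(s)/s .$$
Fix an index $k\in\{0,\dots,n\}$, and define real polynomials $X,Y$ by
$$j^{-k}g(j\omega)=X(\omega)+jY(\omega).$$
For $\omega>0$ we have $j^{-k}D_\kappa(j\omega)=(Y'-\kappa Y/\omega)-j(X'-\kappa X/\omega)$. Hence
$$\langle D_\kappa,g\rangle=XY'-X'Y=|g(j\omega)|^2\theta'(\omega)=:W>0,$$
which depends on neither $k$ nor $\kappa$. The relative change of this quantity when $\delta s^k$ is added to the denominator is
$$E_k=\frac{\langle D_\kappa,\delta s^k\rangle}{W}=\frac{\delta\omega^k(Y'-\kappa Y/\omega)}{W}.\tag{1}$$

Near the stability boundary $W$ can be arbitrarily small. Nevertheless, $E_k$ is bounded *from below* in the following sense. Let $U$ be the part of $g$ with the parity of $k$, and let $V$ be the other part. Where $Y(\omega)\ne0$, put
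$$v=\frac\kappa\omega-\frac{Y'(\omega)}{Y(\omega)},\qquad r=\frac{\max(\delta,0)\,\omega^k}{U(\omega)} .$$
Here $U$ is evaluated at the positive real number $\omega$.

**Lemma 2.** Suppose $g$ and $g+\delta s^k$ belong to $H^n$, $0\le\kappa\le n$, $\omega>0$ and $Y(\omega)\neq0$. If $E_k<0$, then
$$|E_k|\le\max\big\{4,\ 2n^2(1+r)\min(n^2,\omega|v|)\big\}.$$

**Proof.** Let $m=-X/Y=-jU(j\omega)/V(j\omega)$. All sums below run over the zeros $y$ of $Y$, which are real, simple and symmetric about $0$. By Lemma 1,
$$m=\beta\omega+\sum_y\frac{\alpha_y}{y-\omega}=\omega\Big(\beta+\sum_y\frac{\alpha_y}{y^2-t}\Big),\qquad \frac{U(\omega)}{V(\omega)}=\omega\Big(\beta+\sum_y\frac{\alpha_y}{y^2+t}\Big),\tag{2}$$
and
$$\frac W{Y^2}=m'=\beta+\sum_y\frac{\alpha_y}{(y-\omega)^2}=\beta+\sum_y\alpha_y\frac{y^2+t}{(y^2-t)^2}.$$
Comparing terms gives
$$|m|\le\omega m',\qquad U(\omega)/V(\omega)\le\omega m'.\tag{3}$$

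The polynomial $g+\delta s^k$ has the same $V$ and $Y$. Its function $\hat m$ therefore has an expansion (2) with the same poles, with $\hat\beta\ge0$ and $\hat\alpha_y>0$. Put $\varphi=\hat m-m=-\delta\omega^k/Y$. Then
$$E_k=\frac{\varphi v}{m'},\qquad v=\frac\kappa\omega+\sum_y\frac1{y-\omega}.$$
By assumption $\varphi v<0$. There are two cases.

*Case 1: some zero $y$ satisfies $(y-\omega)v>0$ and $|y-\omega|\le\omega/n$.* Take the nearest such zero, and put $h=|y-\omega|$. Note that $y>0$. Write $Y(u)=(u-y)Y_0(u)$ and $\psi(u)=\delta u^k/Y_0(u)$, so that $\varphi(u)=\psi(u)/(y-u)$.

The function $\psi$ has constant sign between $\omega$ and $y$. This sign is negative, because $\psi(\omega)=\varphi(\omega)(y-\omega)$ has the sign of $\varphi v$. On the other hand, $\psi(y)=\hat\alpha_y-\alpha_y>-\alpha_y$. Thus $|\psi(y)|<\alpha_y$.

Since $Y_0$ has only real zeros, $\log|Y_0|$ is concave between $\omega$ and $y$. Its tangent at $\omega$ gives
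$$\log\Big|\frac{Y_0(y)}{Y_0(\omega)}\Big|\le(y-\omega)\frac{Y_0'(\omega)}{Y_0(\omega)}=\frac{\kappa(y-\omega)}\omega+1-h|v| .$$
Consequently
$$|\psi(\omega)|\le\alpha_y\,(\omega/y)^ke^{\kappa(y-\omega)/\omega}\,e^{1-h|v|}.$$
The factor $(\omega/y)^ke^{\kappa(y-\omega)/\omega}$ is at most $e$ if $y>\omega$, and at most $(1-1/n)^{-n}\le4$ if $y<\omega$. Using $ue^{1-u}\le1$, we obtain
$$|\varphi v|\le4\,\frac{\alpha_y}{h^2}\,h|v|e^{1-h|v|}\le4m' .$$
Hence $|E_k|\le4$.

*Case 2: there is no such zero.* If $v>0$, then, since $Y$ has at most $n/2$ positive zeros,
$$v+\sum_{y<\omega}\frac1{\omega-y}=\frac\kappa\omega+\sum_{y>\omega}\frac1{y-\omega}\le\frac{n+n^2/2}{\omega}\le\frac{n^2}\omega .$$
If $v<0$, then
$$|v|+\sum_{y>\omega}\frac1{y-\omega}\le\sum_{y<\omega}\frac1{\omega-y}\le\frac{n^2}\omega .$$
In either event $\omega|v|\le n^2$, and every zero satisfies $|y-\omega|\ge\omega/n^2$. For $y\ge0$ it follows that
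$$\frac{y^2+t}{|y^2-t|}=1+\frac{2\min(y,\omega)^2}{|y-\omega|(y+\omega)}\le1+n^2 ,$$
and the same bound holds for $y<0$ by symmetry. Applying (2) to $g+\delta s^k$ gives
$$|\hat m|\le(1+n^2)\frac{U(\omega)+\delta\omega^k}{V(\omega)}\le(1+n^2)(1+r)\frac{U(\omega)}{V(\omega)} .$$
By (3), $|\varphi|\le|m|+|\hat m|\le2n^2(1+r)\omega m'$. Thus $|E_k|\le2n^2(1+r)\,\omega|v|$, with $\omega|v|\le n^2$. ∎

The factor $r$ can be large if a coefficient interval is very wide. To compensate, we let $\kappa$ depend on the frequency. First we locate the frequency scales of the family.

**Lemma 3.** Let $K\subset H^n$ be an interval family. There are numbers $0<\tau_0<\dots<\tau_{n-1}$ such that, for all $a\in K$ and $1\le p\le n-1$,
$$\tau_{p-1}<z_p(a)<\tau_p,\qquad \frac{z_p(a)}n\le\frac{a_{p-1}}{a_{p+1}}\le n\,z_p(a).$$

**Proof.** One of $z_p,z_{p+1}$ depends only on the even part, and the other only on the odd part. These parts vary independently in $K$. Hence $\max_Kz_p<\min_Kz_{p+1}$, and the $\tau_p$ exist.

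Let $x_1>\dots>x_\nu$ be the numbers $1/z_q(a)$ with $q\equiv p\pmod2$, and let $x_i=1/z_p(a)$. By Lemma 1, $a_{p-1}/a_{p+1}=e_{i-1}/e_i$, where $e_i$ is the $i$-th elementary symmetric function of $x_1,\dots,x_\nu$. Every set of $i-1$ indices omits an index at most $i$, so $ie_i\ge x_ie_{i-1}$. Every set of $i$ indices contains an index at least $i$, so $(\nu-i+1)e_{i-1}\ge e_i/x_i$. These give the second assertion. ∎

From now on $M=40n^7$. Given $g\in K$, call the index $k$ *free* if
$$a_k^-\le g_k/M\quad\text{and}\quad Mg_k\le a_k^+ .$$
Let $Z$ be the set of $p\in\{1,\dots,n-1\}$ such that $p-1$ or $p+1$ is free. We write $z_p=z_p(g)$.

**Lemma 4.** For each $g\in K$ there are numbers $\zeta_p\in[z_p/3,3z_p]$, $p\in Z$, and a real polynomial $c$ of order $n$ with $c(0)>0$, such that for $\omega>0$
$$c(j\omega)=w(t)\,D_{\kappa(t)}(j\omega),\qquad w(t)>0,\quad0\le\kappa(t)\le n.$$
Moreover, for all $p\in Z$ and $t>0$,
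$$p-3n^2\tau_{p-1}\Big(\frac1t+\frac1{\zeta_p}\Big)\ \le\ \kappa(t)\ \le\ p+3n^2\,\frac{t+\zeta_p}{\tau_p}.\tag{4}$$

**Proof.** Let $p\in Z$. The ratio $g_{p-1}/g_{p+1}$ can be multiplied or divided by $M$ without leaving $K$. By Lemma 3,
$$M\tau_{p-1}/n^2<z_p<n^2\tau_p/M .\tag{5}$$

Let $U$ now be the part of $g$ containing the factor $1+s^2/z_p$, and let $V$ be the other part. Take $\sigma>0$ with $\zeta=\sigma^2\in[z_p/3,3z_p]$. A factor $1+s^2/z_q$ contributes $2\zeta/(\zeta+z_q)$ to $\sigma U'(\sigma)/U(\sigma)$ or to $\sigma V'(\sigma)/V(\sigma)$. This contribution lies in $[2-2\tau_{p-1}/\zeta,\,2]$ for $q<p$, and in $[0,\,2\zeta/\tau_p]$ for $q>p$. Each part has at most $n/2$ such factors. Hence
$$\frac{\sigma V'(\sigma)}{V(\sigma)}=p+\eta_1,\qquad\frac{\sigma U'(\sigma)}{U(\sigma)}=p-1+\frac{2\zeta}{\zeta+z_p}+\eta_2,$$
where $-n\tau_{p-1}/\zeta\le\eta_i\le n\zeta/\tau_p$. By (5), $|\eta_i|<3n^3/M<1/4$.

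The term $2\zeta/(\zeta+z_p)$ runs from $1/2$ to $3/2$ on our interval. So the two displayed quantities agree at some $\zeta_p$ in it. Their common value $\kappa_p$ satisfies
$$-\tfrac14<-n\tau_{p-1}/\zeta_p\le\kappa_p-p\le n\zeta_p/\tau_p<\tfrac14 .\tag{6}$$
In particular $\tau_{p-1}<\zeta_p<\tau_p$.

Both the even and the odd part of $\kappa_pg-sg'$ vanish at $s=\pm\sqrt{\zeta_p}$. Therefore
$$b_p(s)=\frac{s\,(\kappa_pg(s)-sg'(s))}{\zeta_p-s^2}$$
is a polynomial of order at most $n-1$. Put also
$$b_0=g',\qquad b_n=s(ng-sg'),\qquad\kappa_0=\zeta_0=0,\qquad\kappa_n=n.$$
The polynomial $b_n$ has order exactly $n$. With weights $\mu_p>0$ to be chosen, set
$$c=\sum_{p\in Z\cup\{0,n\}}\mu_pb_p .\tag{7}$$
Then $c$ has order $n$ and $c(0)=\mu_0g_1>0$. For $\omega>0$ we have $\mu_pb_p(j\omega)=w_p(t)D_{\kappa_p}(j\omega)$, where
$$w_p=\frac{\mu_pt}{t+\zeta_p}\quad(p<n),\qquad w_n=\mu_nt .$$
So $c$ has the stated form, with $w=\sum w_p$ and $\kappa=\sum w_p\kappa_p/w$.

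Take $\mu_0=1$. For consecutive elements $p<q$ of $Z\cup\{0,n\}$, determine $\mu_q$ by $w_q(\tau_p)=w_p(\tau_p)$. Then
$$\frac{w_q}{w_p}=\frac{t+\zeta_p}{\tau_p+\zeta_p}\cdot\frac{\tau_p+\zeta_q}{t+\zeta_q},$$
with the last factor omitted when $q=n$. We have $\zeta_p<\tau_p$, and $\tau_p\le\tau_{q-1}<\zeta_q$ when $q<n$. Hence the ratio increases with $t$, and
$$\frac{w_q}{w_p}\le\frac{2(t+\zeta_p)}{\tau_p},\qquad\text{while}\quad\frac{w_p}{w_q}\le2\tau_{q-1}\Big(\frac1t+\frac1{\zeta_q}\Big)\quad\text{if }q<n.\tag{8}$$

Let $p\in Z$. The upper bound in (4) is trivial for $t>\tau_p$. For $t\le\tau_p$, the weights after $w_p$ decrease with the index, so by (8) each is at most $2w_p(t+\zeta_p)/\tau_p$. Earlier indices $q$ have $\kappa_q<p$. With (6) this gives
$$\kappa(t)-p\le n\zeta_p/\tau_p+2n^2(t+\zeta_p)/\tau_p .$$
The lower bound in (4) is trivial for $t<\tau_{p-1}$. For $t\ge\tau_{p-1}$, the weights before $w_p$ increase with the index, so each is at most $2w_p\tau_{p-1}(1/t+1/\zeta_p)$. Later indices $q$ have $\kappa_q>p$. Thus
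$$p-\kappa(t)\le n\tau_{p-1}/\zeta_p+2n^2\tau_{p-1}(1/t+1/\zeta_p).$$
These two estimates imply (4). ∎

**Lemma 5.** Suppose $g$ and $g+\delta s^k$ belong to $K$, and either $\delta\le g_k$ or $k$ is free. Take $\kappa=\kappa(t)$ from Lemma 4. Then $E_k\ge-25n^6$ for all $\omega>0$.

**Proof.** We use the notation of Lemma 2. By continuity of (1), we may assume $Y(\omega)\ne0$, and we may also assume $E_k<0$. If $\delta\le g_k$, then $r\le1$, and Lemma 2 gives $|E_k|\le4n^4$.

Now let $k$ be free and $\delta>0$. By (1), $E_k<0$ means that $Y$ and $v$ have the same sign. We shall find $\rho>0$ such that
$$r\le3n^2/\rho,\qquad\min(n^2,\omega|v|)\le4n^2\rho .\tag{9}$$
Lemma 2 then gives $|E_k|\le2n^2(n^2+12n^4)\le25n^6$. The second inequality in (9) needs proof only when $\rho<1/2$. We use the identities
$$Y=|g(j\omega)|\sin(\theta-k\pi/2),\qquad\frac{\omega Y'}Y=\sum_y\frac t{t-y^2}.\tag{10}$$

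*Case 1: $\theta(\omega)>k\pi/2$.* Here $k\le n-1$. Whenever also $\theta(\omega)<(k+2)\pi/2$, we have $Y(\omega)>0$, and exactly $k+1$ zeros of $Y$ lie in $(-\omega,\omega)$. Each of them contributes at least $1$ to the sum in (10). If $k=n-1$, this applies and accounts for all zeros. Then $\omega v\le\kappa-n\le0$, contradicting $Yv>0$.

Thus $k\le n-2$, and $p=k+1\in Z$. Put $\rho=(t+\zeta_p)/\tau_p$. Lemma 3, applied to $g+\delta s^k$ and to $g$, gives $\delta/g_{k+2}<n\tau_p$ and $g_k/g_{k+2}\ge\zeta_p/(3n)$. Hence
$$r\le\frac\delta{g_k+g_{k+2}t}\le\frac{3n^2}\rho .$$
If $\rho<1/2$, then $t<\tau_p/2$, so $\theta(\omega)<(k+2)\pi/2$ and $v>0$. Each zero outside $(-\omega,\omega)$ has $y^2>\tau_p$, and contributes at least $-2\rho$ to the sum in (10). Thus $\omega Y'/Y\ge p-2n\rho$. By (4),
$$\omega|v|=\kappa-\omega Y'/Y\le(3n^2+2n)\rho\le4n^2\rho .$$

*Case 2: $\theta(\omega)<k\pi/2$.* Here $k\ge1$. Whenever also $\theta(\omega)>(k-2)\pi/2$, we have $Y(\omega)<0$, and exactly $k-1$ zeros lie in $(-\omega,\omega)$. All other zeros contribute negatively to the sum in (10). If $k=1$, this applies and gives $v\ge0$, again a contradiction.

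Thus $k\ge2$, and $p=k-1\in Z$. Put $\rho=\tau_{p-1}(1/t+1/\zeta_p)$. Lemma 3 gives $\delta/g_{k-2}<n/\tau_{p-1}$ and $g_k/g_{k-2}\ge1/(3n\zeta_p)$. Hence
$$r\le\frac\delta{g_k+g_{k-2}/t}\le\frac{3n^2}\rho .$$
If $\rho<1/2$, then $t>2\tau_{p-1}$, so $\theta(\omega)>(k-2)\pi/2$ and $v<0$. Each of the $p$ zeros in $(-\omega,\omega)$ has $y^2<\tau_{p-1}$, and contributes at most $1+2\rho$. Thus $\omega Y'/Y\le p+2n\rho$. By (4),
$$\omega|v|=\omega Y'/Y-\kappa\le4n^2\rho .$$
This proves (9) in both cases. ∎

**Lemma 6.** Every interval $[l,u]\subset(0,\infty)$ can be cut into at most $3M\log_2M$ closed subintervals $I$, each having a point $\gamma\in I$ with the following properties. For every $a\in I$, the number $\delta=M(a-\gamma)$ satisfies $\gamma+\delta\in[l,u]$. Moreover, either $\delta\le\gamma$ for all $a\in I$, or else $l\le\gamma/M$ and $M\gamma\le u$.

**Proof.** If $u>M^2l$, take $I=[Ml,u/M]$ and $\gamma=Ml$ as one piece. Then $\gamma\le\gamma+\delta\le u$, and the second alternative holds.

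Cut what remains, or all of $[l,u]$ if $u\le M^2l$, into at most $2\lceil\log_2M\rceil$ intervals $J=[x,x+L]$ with $L\le x$. Cut each $J$ into $M$ equal pieces, numbered $i=0,\dots,M-1$, and give the $i$-th piece the point $\gamma=x+iL/(M-1)$. Dilation by $M$ about $\gamma$ maps this piece onto $J$. Hence $\gamma+\delta\in J$ and $\delta\le L\le\gamma$. The total number of pieces is at most $2M\lceil\log_2M\rceil+1\le3M\log_2M$. ∎

We turn to the polynomials $a_{x,y}$. For a measurable subset $S$ of the open positive quadrant, define
$$\mathcal A(S)=\iint_S\frac{dx\,dy}{xy(1+x+y)} .$$

**Lemma 7.** For every cubic $c$, the convex set $S_c=\{(x,y):x,y>0,\ c\text{ serves }a_{x,y}\}$ satisfies $\mathcal A(S_c)\le2\pi^2$.

**Proof.** We may assume that $S_c$ is nonempty. Then $c\in H^3$, and we normalize $c_2=1$. Put $u=t-1\ge-1$ and $b=c_0-1>-1$. Then
$$f(u):=\langle c,a_{x,y}\rangle=(x-u)P+yu(u-b),\qquad P=c_0+(c_1-1)t-c_3t^2 .$$
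As a polynomial in $t$, $P$ has one positive and one negative zero. So $P=(\xi-u)\ell(u)$, where $\xi>-1$ and $\ell$ is affine, increasing, and positive on $[-1,\infty)$.

Let $(x,y)\in S_c$. From $f(0)>0$ we get $\xi>0$. From $f(x)>0$ and $f(\xi)>0$ we then get $b<\min(x,\xi)$. Put $b_+=\max(b,0)$, $\lambda=\ell(b_+)$ and
$$Q(u)=\lambda(x-u)(\xi-u)+yu(u-b).$$
On $[-1,b_+]$ we have $(x-u)(\xi-u)>0$ and $\ell\le\lambda$. On the closed interval between $x$ and $\xi$ we have $(x-u)(\xi-u)\le0$ and $\ell\ge\lambda$. On both sets, therefore, $Q\ge f>0$. At every other real $u$, both terms of $Q$ are positive.

Thus $Q>0$ on the whole real line, so $Q=|L|^2$ for a complex affine function $L$. Since $(1+\xi)L(0)=\xi L(-1)+L(\xi)$, the three numbers
$$(1+\xi)\sqrt{Q(0)},\qquad\xi\sqrt{Q(-1)},\qquad\sqrt{Q(\xi)}$$
satisfy the triangle inequalities. Using $1+b=c_0=(1+\xi)\ell(-1)$, we find
$$Q(0)=\lambda\xi x,\qquad Q(\xi)=\xi(\xi-b)y,\qquad Q(-1)=\lambda(1+\xi)\Delta,$$
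where $\Delta=1+x+\eta y$ and $\eta=\ell(-1)/\lambda\in(0,1]$.

Hence there are constants $A,B>0$, depending only on $c$, such that $1,e^{p},e^{q}$ satisfy the triangle inequalities, where
$$p=\tfrac12\log(Ax/\Delta),\qquad q=\tfrac12\log(By/\Delta).$$
The map $(x,y)\mapsto(p,q)$ is injective. Its Jacobian is
$$\frac1{4xy\Delta}\ge\frac1{4xy(1+x+y)} .$$

The set of all $(p,q)$ satisfying these triangle inequalities has area $\pi^2/2$ [10]. Indeed, its interior is parametrized by the angles $\phi_1,\phi_2>0$, $\phi_1+\phi_2<\pi$, through
$$e^p=\frac{\sin\phi_1}{\sin(\phi_1+\phi_2)},\qquad e^q=\frac{\sin\phi_2}{\sin(\phi_1+\phi_2)},$$
and the Jacobian of this parametrization is
$$\cot\phi_1\cot\phi_2-\cot(\phi_1+\phi_2)(\cot\phi_1+\cot\phi_2)=1 .$$
Therefore $\mathcal A(S_c)\le4\cdot\pi^2/2$. ∎

**Lemma 8.** For any $x_0,y_0>0$, one cubic serves all $a_{x,y}$ with $(x,y)\in[x_0,3x_0]\times[y_0,3y_0]$.

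**Proof.** Put $\lambda=y_0/x_0$ and $c(s)=\lambda s^3+s^2+(1+\lambda+\lambda x_0)s+\eta$, with $\eta>0$. With $u=t-1$,
$$\langle c,a_{x,y}\rangle=\lambda t\big[u^2-(x+x_0-y/\lambda)u+xx_0\big]+\eta\big[1+x+y-(1+y)t\big].$$
On the rectangle, $|x+x_0-y/\lambda|\le x$ and $x^2\le3xx_0$. So the first bracket is at least $xx_0/4\ge x_0^2/4$. The second bracket is at least $1-(1+3y_0)t$. Any $\eta<\lambda x_0^2/(4+12y_0)$ therefore works. ∎

**Lemma 9.** Fix $n\ge3$, $0<x_1<x_2$ and $y_1>0$, and let
$$R_\varepsilon=\{(s+1)^{n-3}a_{x,y}:\ x_1\le x\le x_2,\ \varepsilon\le y\le y_1\}.$$
Then $N(R_\varepsilon)\to\infty$ as $\varepsilon\to0$.

**Proof.** Otherwise, by monotonicity, some fixed number of numerators suffices for every $\varepsilon$. Normalize their coefficient vectors to unit length, and pass to limits along a sequence $\varepsilon\to0$. We obtain finitely many nonzero polynomials $c$ of order at most $n$ such that the closed sets
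$$\{(x,y)\in[x_1,x_2]\times[0,y_1]:\ \langle c,(s+1)^{n-3}a_{x,y}\rangle(\omega)\ge0\text{ for all }\omega\}$$
cover all points with $y>0$. Discard the sets that contain no such point. The remaining sets, being closed, also cover the edge $y=0$. One of them therefore contains two points $(x,0)$ and $(x',0)$ with $x<x'$.

Let $c$ be its polynomial, and put $h=(s+1)^{n-2}$. Both $(1+x-t)\langle c,h\rangle$ and $(1+x'-t)\langle c,h\rangle$ are nonnegative. So $\langle c,h\rangle$ vanishes for $1+x<t<1+x'$, and hence identically. This says that $c/h$ is an odd rational function. Its only possible finite pole is $-1$, which oddness excludes. It is therefore an odd polynomial of order at most two, and $c=\gamma s(s+1)^{n-2}$ with $\gamma\ne0$. But then, for all $x$ and $y$,
$$\langle c,(s+1)^{n-3}a_{x,y}\rangle=\gamma y\,t(t-1)(1+t)^{n-3}.$$
This changes sign whenever $y>0$, so the set would have been discarded. ∎

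We can now assemble the theorems.

**Proof of Theorem 3.** Cut each nondegenerate coefficient interval as in Lemma 6. Given a sub-box, let $g\in K$ have the corresponding points $\gamma$ as its coefficients, with the fixed coefficients unchanged. Let $c$ be given by Lemma 4.

For $a$ in the sub-box, put $\delta_k=M(a_k-g_k)$. By Lemma 6, each $g+\delta_ks^k$ satisfies the hypotheses of Lemma 5. Hence, for $\omega>0$,
$$\langle c,a\rangle=wW\Big(1+\frac1M\sum_{k=0}^nE_k\Big)\ge wW\Big(1-\frac{25(n+1)n^6}{40n^7}\Big)>0 .$$
At $\omega=0$ the value is $c(0)a_0>0$. Thus $c$ serves the whole sub-box. ∎

**Proof of Theorem 4.** For $\varepsilon\le1/4$, the parameter triangle contains $[1/4,1/2]\times[\varepsilon,1/2]$, so Lemma 9 gives the first assertion.

Let $n=3$. The triangle contains $[\varepsilon,1/2]^2$, on which $1+x+y\le2$. Its $\mathcal A$-measure is therefore at least $\frac12\log^2(1/(2\varepsilon))$, and Lemma 7 gives the lower bound. The triangle lies in $[\varepsilon,1]^2$, which is covered by $\lceil\log_3(1/\varepsilon)\rceil^2$ rectangles as in Lemma 8. ∎

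**Proof of Theorem 5.** The map $a(z)\mapsto(1-s)^na\big(\frac{1+s}{1-s}\big)$ is a linear bijection on polynomials of order at most $n$. It identifies the discrete-time and continuous-time notions of stability and of serving. In particular, strict positivity at $z=-1$ corresponds to the transformed numerator having order exactly $n$.

Direct expansion shows that a member of $B^n_\varepsilon$ is sent to $(2-\alpha-\beta)(s+1)^{n-3}a_{x,y}$, where
$$x=\frac{2(\beta-\alpha)}{2-\alpha-\beta},\qquad y=\frac{4\alpha}{2-\alpha-\beta}.$$
Conversely,
$$\alpha=\frac y{2+x+y},\qquad\beta=\frac{2x+y}{2+x+y}.$$
Since $x,y>0$, the family is Schur stable. These formulas also show that the set of parameters $(x,y)$ contains $[1,2]\times[5\varepsilon,1]$ and lies in $[1/3,3]\times[\varepsilon,3]$. Lemma 9 gives $N(B^n_\varepsilon)\to\infty$. Lemmas 7 and 8 give
$$\frac{\log2}{8\pi^2}\log\frac1{5\varepsilon}\le N(B^3_\varepsilon)\le2\Big\lceil\log_3\frac3\varepsilon\Big\rceil .\qquad∎$$

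## 4. DISCUSSIONS AND EXAMPLES

The two examples below lie near the same marginally stable polynomial $g=(s+1)(s^2+1)$. Their members differ only in the constant coefficient, which is $1$ in the first and $1+x+y$ in the second.

**Example 1.** Consider the interval family
$$a(s)=s^3+(1+y)s^2+(1+x)s+1,\qquad\varepsilon\le x,y\le1 .$$
The two end terms of (7), formed at $g$, give
$$c=g'+s(3g-sg')=s^3+5s^2+5s+1,$$
and
$$\langle c,a\rangle=(1+t)(1-t)^2+xt(5-t)+yt(5t-1).$$
For $1/5\le t\le5$ the three terms are nonnegative and not all zero. Outside this range the first term exceeds the modulus of the one term that can be negative. So $c$ serves the whole family for every $\varepsilon\in(0,1]$.

**Example 2.** Take $T^3_\varepsilon$ with $\varepsilon=1/2000$. Its vertices are
$$\begin{aligned}&s^3+1.0005s^2+1.0005s+1.001,\\&s^3+1.0005s^2+1.9995s+2,\\&s^3+1.9995s^2+1.0005s+2 .\end{aligned}$$
Since $\log1000>2\pi$, Theorem 4 shows that this stable triangle has no common cubic numerator. Thus raising the numerator order from two to three, which succeeds in Example 4 of [1], does not succeed in general.

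**Remark 1.** The proof of Theorem 3 is a design procedure. Once the $\tau_p$ are fixed, the numerator (7) of a sub-box requires only arithmetic and univariate root finding. If no index is free, it is simply $g'+\mu s(ng-sg')$, and any $\mu>0$ works.

**Remark 2.** By Theorem 1, the sets of SPR numerators of any two members of a convex stable family intersect. Theorem 4 shows that arbitrarily many points may nevertheless be needed to meet all these sets. So Theorem 3 cannot follow from convexity and segment synthesis alone.

**Remark 3.** The requirement that *every* member be served is essential to the distinction. By Lemma 8, for any $0<\eta<1$, all of $T^3_\varepsilon$ except a set of parameter area at most $2\eta$ is served by $\lceil\log_3(1/\eta)\rceil^2$ numerators, uniformly in $\varepsilon$. The growth of $N$ comes entirely from the layer next to the stability boundary. For interval families, the one-sided estimate of Lemma 2 controls this layer.

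**Remark 4.** Remark 6 of [1] anticipates discrete-time versions of the low-order results. For segments these follow from the bilinear transformation. For independent intervals on the coefficients of $a(z)$, Theorem 5 shows that the analogous statement fails at order three, even if any fixed number of numerators is allowed.

**Remark 5.** We have not optimized $M$, and we do not claim that the dependence on $n$ in Theorem 3 is the best possible. The matching orders of growth in Theorems 4 and 5 are proved only for the stated third-order families.

## 5. CONCLUSIONS

Every Hurwitz interval family of order $n$ splits into $n^{O(n)}$ sub-boxes, each with a common SPR numerator of order $n$, independently of its widths and its stability margin. At each order $n\ge3$, Hurwitz triangles and Schur stable interval families admit no bound in terms of $n$ alone. The number of numerators therefore distinguishes Hurwitz interval families from general stable polytopes, including at the high orders where both may lack a single common numerator.
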